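\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\whbeta}{\widehat\beta}
\newcommand{\wtbeta}{\widetilde\beta}
\newcommand{\convdistr}{\stackrel{d}{\longrightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Unbiased Estimation of Steady-state Means and Their Reciprocals\\ for All Ergodic Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing unbiased estimators of reciprocal means and other steady-state parameters rely on iid input, regeneration times, a coupling, or similar structure. We show that ergodicity alone is enough. For each locally Lipschitz function $h$ we construct one estimator that sees only the output of independent runs, has finite expected cost, and is exactly unbiased for $h(\mu)$ for every ergodic simulation with steady-state mean $\mu$. This covers means, reciprocals and ratios, for all positive Harris recurrent chains, all initial states and all integrable outputs, as well as for non-Markovian simulations. Conversely, no other function $h$ has such an estimator, even if regeneration times are revealed. When the time average converges at the square-root rate, the estimator has finite moments of all orders $p<2$, and we prove that $p=2$ is impossible. Under standard conditions, a variant matches the biased ratio estimator to first order in cost, limit law and $L^p$ error.
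\end{abstract}

\section{Introduction}
\label{sec:intro}
Unbiased Monte Carlo estimators can be averaged over any number of processors without leaving a systematic error, and much recent work is devoted to constructing them. \citet{MKJ19} analyze an unbiased estimator of $1/\ee\,Z$, due to \citet{BCG15}, that is built from iid copies of a non-negative random variable $Z$. One of their motives is steady-state simulation. A steady-state mean is a ratio of two expectations if the simulation can be cut into regenerative cycles, while the bias of a plain time average is hard to control because the mixing time is unknown. For many simulations, however, neither cycles nor a usable coupling are available. This paper asks whether the bias can be removed anyway, and for which parameters.

A \emph{simulation} is the law $Q$ of an $\rr^d$-valued sequence $(Z_0,Z_1,\dots)$, and a \emph{run} is a sample from $Q$. Write $\theta$ for the shift of sequences, $|\cdot|$ for the $\ell^1$ norm on $\rr^d$, $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$ for the total variation distance, and $A_n=\frac1n\sum_{t=0}^{n-1}Z_t$. We call $Q$ \emph{ergodic} with \emph{steady-state mean} $\mu$ if there is a stationary law $P$, with $\ee_P|Z_0|<\infty$ and $\ee_PZ_0=\mu$, such that as $n\to\infty$,
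\begin{align}
\delta_n&:=\Big\|\frac1n\sum_{t=0}^{n-1}Q\theta^{-t}-P\Big\|\longrightarrow0,\label{eqn:S1}\\
e_n&:=\ee_P|A_n-\mu|\longrightarrow0.\label{eqn:S2}
\end{align}
No rates are assumed, and $Z_t$ need not have any moment under $Q$; see Remark~\ref{rem:scope} for examples. The target is $\beta=h(\mu)$, where $h$ is a real function on an open set $D\subseteq\rr^d$ that contains $\mu$. The main cases are the mean $h(x)=x$, the reciprocal $h(x)=1/x$ and the ratio $h(x_1,x_2)=x_1/x_2$.

To construct the estimator, fix any integer $n\ge1$. For each \emph{level} $k\ge0$ put
\[
n_k=2^kn,\qquad m_k=128\lceil\ln(2n_k)\rceil,\qquad r_k=2^{-k}(k+1)^{-3}.
\]
At level $k$, start $m_k$ independent runs. In each run, discard an independent, uniformly distributed number $V\in\{0,\dots,n_k-1\}$ of values and average the next $n_k$ values. In each coordinate, let $a_k$ be the $(m_k/4)$-th smallest and $b_k$ the $(m_k/4)$-th largest of these averages. Keep a running estimate, and \emph{move it only when it falls outside the new interquartile interval}:
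\begin{equation}
\label{eqn:clamp}
c_0=\frac{a_0+b_0}{2},\qquad c_k=\min\{\max\{c_{k-1},a_k\},b_k\},\quad k\ge1,
\end{equation}
coordinate by coordinate. Let $H_k=h(c_k)$ if $c_k\in D$ and $|h(c_k)|\le n_k$, and let $H_k=0$ otherwise. Finally, draw an independent non-negative integer $N$ with $\pp(N\ge k)=r_k$, simulate only the levels $0,\dots,N$, and return
\begin{equation}
\label{eqn:est}
\whbeta(n):=H_0+\sum_{k=1}^N\frac{H_k-H_{k-1}}{r_k}.
\end{equation}
The construction uses no information about $Q$. We prove the following.
\begin{itemize}
\item If $h$ is locally Lipschitz, then $\whbeta(n)$ is unbiased for every ergodic simulation and every $n$. Its expected cost is $O(n\ln n)$, and for large $n$ its mean absolute error is $O(e_n+n^{-3})$. Here $e_n$ is the error of a time average started in steady state.
\item Conversely, if $h$ is not locally Lipschitz, then no estimator is unbiased for all positive recurrent countable Markov chains, even if it sees the states. So regeneration times do not enlarge the class of functions that can be estimated for all such chains.
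\item If the time average converges at rate $n^{-\gamma}$ in probability, with $0<\gamma\le1/2$, then the sample mean of $R$ copies of $\whbeta(n)$ converges at rate $R^{-\gamma+o(1)}$ for fixed $n$.
\item The theorem fails if \eqref{eqn:S1} is relaxed to weak convergence, if \eqref{eqn:S2} is dropped, or if the number of runs is bounded. Neither non-negativity nor finite variance can be added to it.
\item Under standard conditions, the usual ratio estimator can be made exactly unbiased with a vanishing relative increase in expected cost and in $L^p$ error, for every $p<2$.
\end{itemize}

{\em Background:} \citet{AGT92} showed that a stationary version of a simulation cannot in general be generated without prior information, even for countable Markov chains. The closest work to ours is that of \citet{GR14}, who observed that unbiased estimation is an easier task. Their Theorem~2 gives an unbiased estimator of the stationary mean of a bounded function of a positive Harris recurrent chain. The algorithm must be supplied with a minorization condition, from which it generates regenerations. \citet{JOA20} use a coupling under which two chains meet, and \citet{Kah22} uses a coupling by common random numbers. A recent form of the coupling theorem \citep[Theorem~2.1]{AJ24} assumes a meeting time with a finite moment of order $\kappa>1$, an output with a finite moment of order above $\kappa/(\kappa-1)$, and a bounded initial density. See \citet{PP26} for the current state of that method.

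For non-linear $h$ and iid input, \citet{BCG15}, \citet{MKJ19} and \citet{CCS24} use a Taylor expansion, which needs prior information on the location of $\mu$. \citet{BGP19} use a multilevel expansion, and treat regenerative ratios under moments of order $3+\varepsilon$. \citet{WW23} combine that expansion with coupled chains. All these methods can deliver a finite variance when their structure is available, and they remain preferable in that case. To our knowledge, no unbiased estimator that works from the output alone was known, even for $h(x)=x$ and bounded functions of Harris chains.

Several of our ingredients are classical. The randomly truncated sum \eqref{eqn:est} is from \citet{Ryc90}, \citet{McL11} and \citet{RG15}. The uniform shift $V$ comes from the theory of shift-coupling \citep{AT93}. Independent runs are compared by \citet{GRu92} to diagnose convergence, and their order statistics are used by \citet{JVV86} to raise confidence. The map \eqref{eqn:clamp} is a play operator in the sense of \citet{KP89}. The new step is Lemma~\ref{lem:bv}, a convexity argument in the spirit of Doob's upcrossing inequality. It shows that the sequence $(c_k)$ has finite total variation however slowly the simulation converges.

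\medskip
{\em Organization of the paper:} Section~\ref{sec:proper} states the properties of $\whbeta(n)$ and the converse results. Section~\ref{sec:impl} gives the variant that matches the ratio estimator, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Properties of the Estimator}
\label{sec:proper}
An \emph{estimator} is a measurable procedure with access to a sequence of independent runs and to an independent uniform random variable $U$. At each step it either reads the next value of a run of its choice, or stops and returns a real number $T$. Without loss of generality it opens the runs in order. Its \emph{cost} $C$ is the number of values read. It is \emph{integrable} under $Q$ if it stops almost surely and $\ee|T|<\infty$. It is \emph{unbiased} under $Q$ if, in addition, $\ee\,T=h(\mu)$.

Suppose that $Q$ is ergodic, $\mu\in D$, and $h$ is locally Lipschitz. Choose $\rho>0$ and $L$ such that the ball $\{x:|x-\mu|\le\rho\}$ lies in $D$ and $h$ is $L$-Lipschitz on it. Then choose an integer $n^*$ such that
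\begin{equation}
\label{eqn:nstar}
\delta_s\le\tfrac1{16},\qquad 8e_s\le\rho,\qquad |h(\mu)|+L\rho\le s,\qquad\text{for all } s\ge n^*.
\end{equation}
These quantities enter the analysis only.

\begin{theorem}
\label{thm:main}
Let $h$ be locally Lipschitz on $D$. For every ergodic simulation with $\mu\in D$, the estimator \eqref{eqn:est} has the following properties.
\begin{itemize}
\item[(i)] For every $n\ge1$, its expected cost is at most $422\,n\lceil\ln(2n)\rceil$.
\item[(ii)] For every $n\ge1$, it is integrable and $\ee\,\whbeta(n)=h(\mu)$.
\item[(iii)] For every $n\ge n^*$, $\ \ee|\whbeta(n)-h(\mu)|\le80\,L\,e_n+3d\,n^{-3}$.
\end{itemize}
\end{theorem}

\begin{remark}[Ergodic simulations]
\label{rem:scope}
Condition \eqref{eqn:S1} holds if and only if $Q$ and $P$ agree on all shift-invariant events; see \citet{AT93} and \citet[Chapter~5]{Tho00}. Condition \eqref{eqn:S2} holds whenever $P$ is ergodic, by the $L^1$ ergodic theorem. Provided that the output is integrable in steady state, Theorem~\ref{thm:main} therefore applies to:
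\begin{itemize}
\item[(a)] any function $Z_t=f(X_t)$ of a positive Harris recurrent chain, periodic or not, from any initial law \citep[Chapter~13]{MT09}, and in particular any regenerative sequence with finite mean cycle length;
\item[(b)] any function of a Markov chain, or of a deterministic dynamical system, whose initial law is absolutely continuous with respect to an ergodic invariant law;
\item[(c)] any simulation for which the time average of each bounded measurable path functional converges almost surely to a constant. These are the ergodic asymptotically mean stationary processes of \citet{GK80}.
\end{itemize}
\end{remark}

\begin{remark}[The role of the quartiles]
\label{rem:why}
Random truncation of a series requires absolute convergence, and ergodicity does not provide this for the expected time averages. For example, let $\Lambda$ be a positive integer-valued random variable with infinite mean. Put $Z_t=2$ if $1\le t<2^\Lambda$ and $\lfloor\log_2t\rfloor$ is even, and $Z_t=1$ otherwise. Every run is eventually equal to $1$, so the simulation is ergodic. On $\{\Lambda>k\}$ the difference $A_{2^{k+1}}-A_{2^k}$ is a constant of modulus at least $1/4$. Hence
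\[
|\ee A_{2^{k+1}}-\ee A_{2^k}|\ge\tfrac14\,\pp(\Lambda>k)-\sum_{l\le k}2^{l-k-1}\pp(\Lambda=l),
\]
and the sum over $k$ diverges. The oscillation comes from a shrinking minority of runs, which the quartiles ignore. The reason that \eqref{eqn:clamp} works in general is that each move of $c_k$ is supported by a majority of the runs. Such a move lowers $\ee_P|A_{n_k}-c|$ by a fixed fraction of its length, and doubling $n_k$ never raises this quantity.
\end{remark}

The next theorem identifies all functions for which a result like Theorem~\ref{thm:main} can hold. It places no restriction on the cost.

\begin{theorem}
\label{thm:char}
For any function $h$ on an open set $D\subseteq\rr^d$, the following are equivalent.
\begin{itemize}
\item[(i)] The function $h$ is locally Lipschitz.
\item[(ii)] Some estimator is unbiased for every ergodic simulation with $\mu\in D$.
\item[(iii)] Some estimator that reads $X_t$ together with $Z_t$ is unbiased for every irreducible positive recurrent countable Markov chain $(X_t)$ with bounded output $Z_t=f(X_t)\in D$ and with $\mu\in D$.
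\end{itemize}
\end{theorem}

For iid Bernoulli input, continuity of $h$ on $[0,1]$ is enough for an unbiased estimator to exist \citep{KO94}. In steady-state simulation, by contrast, Theorem~\ref{thm:char} shows that $1/\mu$, $\ln\mu$ and $|\mu-1|$ can be estimated on $D=(0,\infty)$, but $\sqrt{|\mu-1|}$ cannot.

We now turn to rates. Write $\|X\|_p=(\ee|X|^p)^{1/p}$.

\begin{theorem}
\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, suppose that $\{t^\gamma(A_t-\mu),\,t\ge1\}$ is tight under $Q$ for some $\gamma\in(0,1/2]$. Then for each $p\in[1,1/(1-\gamma))$ there is a constant $K$ such that, for all $n,R\ge1$, the sample mean $\overline\beta_R(n)$ of $R$ independent copies of $\whbeta(n)$ satisfies
\[
\|\overline\beta_R(n)-h(\mu)\|_p\le K\,n^{-\gamma}R^{-(1-1/p)}.
\]
\end{theorem}

In particular, if the time average obeys a central limit theorem, then $\whbeta(n)$ has all moments of order less than $2$. Then $R$ processors, each with a fixed expected workload, reach an error of order $R^{-1/2+o(1)}$. The following theorem shows, already for the reciprocal mean, that these results cannot be strengthened in five natural ways.

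\begin{theorem}
\label{thm:limits}
Let $h(x)=1/x$, and consider simulations with values in $[1,2]$. No estimator has any one of the following properties.
\begin{itemize}
\item[(i)] It is unbiased for every deterministic convergent sequence, with $\mu=\lim_tZ_t$.
\item[(ii)] It is unbiased for every simulation that satisfies \eqref{eqn:S1}, with $\mu=\ee_PZ_0$.
\item[(iii)] It opens a bounded number of runs and is unbiased for every ergodic simulation.
\item[(iv)] It is non-negative and unbiased for every ergodic simulation.
\item[(v)] It is unbiased, with finite variance and finite expected cost, whenever the $Z_t$ are independent, take values in $\{1,2\}$, and satisfy $|\ee Z_t-\mu|\le2^{-t}$ for all $t$.
\end{itemize}
\end{theorem}

The simulations in (v) are ergodic and satisfy the hypothesis of Theorem~\ref{thm:rate} with $\gamma=1/2$. So the restriction $p<2$ applies to every estimator of this generality that has finite expected cost.

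\begin{remark}[Subadditive limits]
\label{rem:sub}
Theorem~\ref{thm:main}(ii) remains true if $A_s$ is replaced by any real $P$-integrable statistic $G_s$ of $s$ consecutive values such that $G_{2s}\le\frac12(G_s+G_s\circ\theta^s)$ and $\ee_P|G_s-\mu|\to0$ for a constant $\mu$. The proof is at the end of Section~\ref{sec:proof_main}. By the subadditive ergodic theorem \citep{Kin68}, this includes the top Lyapunov exponent of a sequence of invertible matrices $Z_t$, when $P$ is ergodic and the logarithms of the operator norms of $Z_0$ and $Z_0^{-1}$ are $P$-integrable.
\end{remark}

\section{An Implementation}
\label{sec:impl}
The estimator $\whbeta(n)$ costs a factor of order $\ln n$ more than one run of length $n$. This factor can be removed by using it only as a rarely computed correction to a standard estimator. \citet{Kah22} uses a correction of this kind with coupled chains.

Let $Y_n$ be any bounded statistic of the first $n$ values of one run, where the bound may depend on $n$. Put
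\[
M=\big\lceil e^{\sqrt{\ln n}}\big\rceil,\qquad\lambda=\lceil\ln(2nM)\rceil,\qquad\varepsilon_n=\frac1{M\lambda^2}.
\]
Let $\overline Y_n$ be the sample mean of $M$ further independent copies of $Y_n$, and let $\xi$ be a Bernoulli variable with success probability $\varepsilon_n$. Taking all ingredients independent, define
\begin{equation}
\label{eqn:impl}
\wtbeta(n):=Y_n+\frac{\xi}{\varepsilon_n}\big(\whbeta(nM)-\overline Y_n\big).
\end{equation}
The term in parentheses is simulated only when $\xi=1$.

\begin{theorem}
\label{thm:impl}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
\item[(i)] The estimator $\wtbeta(n)$ is unbiased for every $n\ge1$, its expected cost is at most $n(1+423/\lambda)$, and $\pp(\wtbeta(n)\ne Y_n)\to0$ as $n\to\infty$.
\item[(ii)] Suppose that $\{\sqrt t\,(A_t-\mu),\,t\ge1\}$ is tight, $\var\,Y_n=O(n^{-1}\ln^2n)$, and $\ee Y_n-h(\mu)=O(n^{-1/2-\eta})$ for some $\eta>0$. Then
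\[
\sqrt n\,\|\wtbeta(n)-Y_n\|_p\longrightarrow0\qquad\text{for every } p\in[1,2).
\]
\end{itemize}
\end{theorem}

\begin{remark}[The reciprocal mean]
Let $\beta=1/\mu$ with $\mu>0$, and take the truncated ratio estimator $Y_n=1/\max\{A_n,1/\ln(2n)\}$. Assume the usual orders $\ee(A_n-\mu)^2=O(1/n)$ and $\ee A_n-\mu=O(1/n)$. By treating the cases $A_n\ge\mu/2$ and $A_n<\mu/2$ separately, we get for large $n$ that
\[
|Y_n-\beta|\le\frac{\ln(2n)}{\mu}|A_n-\mu|,\qquad
\Big|Y_n-\beta+\frac{A_n-\mu}{\mu^2}\Big|\le K_\mu\ln(2n)\,(A_n-\mu)^2,
\]
where $K_\mu$ depends only on $\mu$. So Theorem~\ref{thm:impl}(ii) applies. If also $\sqrt n(A_n-\mu)\convdistr\mathcal N(0,\sigma^2)$, then
\[
\sqrt n\,\big(\wtbeta(n)-\beta\big)\convdistr\mathcal N(0,\sigma^2/\mu^4),
\]
at expected cost $n(1+o(1))$. The confidence intervals of the ratio estimator thus remain asymptotically valid. For comparison, the estimator studied by \citet{MKJ19} has a Laplace limit, for iid input and ideal tuning.
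\end{remark}

\section{Conclusion}
\label{sec:conc}
A function of a steady-state mean can be estimated without bias for all ergodic simulations exactly when it is locally Lipschitz. The estimator needs only the output of independent runs, and it removes the initialization bias and the non-linearity bias together. Its variance can be infinite, which Theorem~\ref{thm:limits} shows to be unavoidable at finite expected cost. Unbiasedness also does not certify the accuracy of a given experiment, since $n^*$ is unknown to the user. We chose the constants to keep the proofs short, and we have not studied the estimator numerically.

\appendix
\section{Appendix}
\label{sec:proofs}
Throughout, $\beta=h(\mu)$. The symbols $\pp$ and $\ee$ refer to the runs and the randomness of the estimator, while $P$ and $\ee_P$ refer to the stationary law. In an expression such as $\ee_P|A_s-c_k|$, the value $c_k$ is held fixed.

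\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}
Level $k$ reads at most $2n_km_k$ values, and $m_k\le(k+1)m_0$. The expected cost is therefore at most
\[
\sum_{k\ge0}2r_kn_km_k\le256\,n\lceil\ln(2n)\rceil\sum_{k\ge0}(k+1)^{-2}\le422\,n\lceil\ln(2n)\rceil,
\]
which proves (i).

Fix a level $k$ and a coordinate. Let $\nu$ be the law of that coordinate of one of the $m_k$ averages, and let $a$ and $b$ be the corresponding coordinates of $a_k$ and $b_k$. Call level $k$ \emph{good} if, in every coordinate,
\begin{equation}
\label{eqn:good}
\nu(-\infty,a]\ge\tfrac18,\qquad\nu(-\infty,a)\le\tfrac38,\qquad\nu[b,\infty)\ge\tfrac18,\qquad\nu(b,\infty)\le\tfrac38.
\end{equation}

\begin{lemma}
\label{lem:good}
Level $k$ fails to be good with probability at most $4d\,n_{k+1}^{-4}$.
\end{lemma}

\begin{proof}
Let $m=m_k$ and let $F$ be the distribution function of $\nu$. Represent the sample as $F^{-1}(U_1),\dots,F^{-1}(U_m)$ with iid uniform $U_i$. Then $a=F^{-1}(U_{(m/4)})$, so $F(a-)\le U_{(m/4)}\le F(a)$. By Hoeffding's inequality,
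\begin{align*}
\pp\big(U_{(m/4)}<\tfrac18\big)&=\pp\big(\mathrm{Bin}(m,\tfrac18)\ge\tfrac m4\big)\le e^{-m/32},\\
\pp\big(U_{(m/4)}>\tfrac38\big)&=\pp\big(\mathrm{Bin}(m,\tfrac38)<\tfrac m4\big)\le e^{-m/32}.
\end{align*}
The two conditions on $b$ are handled in the same way after changing signs. There are $4d$ conditions in all, and $e^{-m_k/32}\le(2n_k)^{-4}$.
\end{proof}

\begin{lemma}
\label{lem:bv}
Suppose that every level $k\ge j$ is good and has $\delta_{n_k}\le1/16$. Then
\[
|c_k-\mu|\le8e_{n_k}\quad\text{for all } k\ge j,\qquad\text{and}\qquad\sum_{k>j}|c_k-c_{k-1}|\le72\,e_{n_j}.
\]
\end{lemma}

\begin{proof}
Fix $k\ge j$ and a coordinate $i$, and let $X$ be the $i$-th coordinate of $A_{n_k}$. Each average at level $k$ has the law of $A_{n_k}$ under $n_k^{-1}\sum_{t<n_k}Q\theta^{-t}$. So $\nu$ is within $1/16$, in total variation, of the law of $X$ under $P$. Now \eqref{eqn:good} gives
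\begin{equation}
\label{eqn:goodP}
P(X\le a)\ge\tfrac1{16},\qquad P(X<a)\le\tfrac7{16},\qquad P(X\ge b)\ge\tfrac1{16},\qquad P(X>b)\le\tfrac7{16}.
\end{equation}
Since $\ee_PX=\mu_i$, the first inequality implies
\[
\tfrac1{16}(\mu_i-a)\le\ee_P(\mu_i-X)^+=\tfrac12\ee_P|X-\mu_i|.
\]
Likewise, the third implies $b-\mu_i\le8\,\ee_P|X-\mu_i|$. The $i$-th coordinate of $c_k$ lies in $[a,b]$, so summing over $i$ proves the first claim.

For the second claim, define $\Phi_k(c)=\ee_P|A_{n_k}-c|$ for $c\in\rr^d$. We have $A_{2s}=\frac12(A_s+A_s\circ\theta^s)$. Stationarity of $P$ and the triangle inequality then give
\begin{equation}
\label{eqn:mono}
\Phi_k(c)\le\Phi_{k-1}(c)\qquad\text{for all } c\in\rr^d \text{ and } k\ge1.
\end{equation}
Let $k>j$, and let $x$ and $x'$ be the $i$-th coordinates of $c_{k-1}$ and $c_k$. If $x<a$, then $x'=a$. In that case $|X-x|-|X-a|$ equals $a-x$ on $\{X\ge a\}$ and is at least $-(a-x)$ on $\{X<a\}$. By \eqref{eqn:goodP},
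\[
\ee_P|X-x|-\ee_P|X-x'|\ge\big(\tfrac9{16}-\tfrac7{16}\big)|x'-x|=\tfrac18|x'-x|.
\]
The same bound holds by symmetry if $x>b$, and trivially if $a\le x\le b$. Summing over $i$ and using \eqref{eqn:mono},
\[
\tfrac18|c_k-c_{k-1}|\le\Phi_k(c_{k-1})-\Phi_k(c_k)\le\Phi_{k-1}(c_{k-1})-\Phi_k(c_k).
\]
The right-hand side telescopes, and $\Phi_k\ge0$. Hence
\[
\sum_{k>j}|c_k-c_{k-1}|\le8\Phi_j(c_j)\le8\big(e_{n_j}+|c_j-\mu|\big)\le72\,e_{n_j}.\qedhere
\]
\end{proof}

We now prove (ii) and (iii). Let $k^*$ be the least $k\ge0$ with $n_k\ge n^*$. Let $J$ be the least $j\ge k^*$ such that all levels $k\ge j$ are good. By Lemma~\ref{lem:good} and the Borel--Cantelli lemma, $J<\infty$ almost surely. If $J=j>k^*$, then level $j-1$ is not good, so
\begin{equation}
\label{eqn:J}
\pp(J=j)\le4d\,n_j^{-4},\qquad j>k^*.
\end{equation}
For $k\ge J$, Lemma~\ref{lem:bv} and \eqref{eqn:nstar} give $|c_k-\mu|\le8e_{n_k}\le\rho$ and $|h(c_k)|\le n_k$. Thus $H_k=h(c_k)$ for $k\ge J$, and $H_k\to\beta$ almost surely.

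Define
\[
S=|H_0-\beta|+\sum_{k\ge1}|H_k-H_{k-1}|.
\]
On $\{J=0\}$, Lemma~\ref{lem:bv} gives $S\le80Le_n$. In general we have $|\beta|\le n_J$ and $|H_k|\le n_k$, and \eqref{eqn:mono} with $c=\mu$ gives $e_{n_J}\le e_n$. Therefore
\[
S\le|\beta|+2\sum_{k\le J}n_k+72Le_{n_J}\le5n_J+72Le_n.
\]
By \eqref{eqn:J}, $\ee S<\infty$. If $n\ge n^*$, then $k^*=0$ and
\[
\ee S\le80Le_n+20d\sum_{j\ge1}n_j^{-3}\le80Le_n+3d\,n^{-3}.
\]
Because $N$ is independent of $(H_k)$ and $\pp(N\ge k)=r_k$, we have $\ee|\whbeta(n)-\beta|\le\ee S$. This proves integrability and (iii). Fubini's theorem, justified by $\ee S<\infty$, gives
\[
\ee\,\whbeta(n)=\ee H_0+\sum_{k\ge1}\ee(H_k-H_{k-1})=\ee\lim_{k\to\infty}H_k=\beta,
\]
which completes the proof. \qed

\medskip
For Remark~\ref{rem:sub}, define $e_s$ and $\Phi_k$ with $G_s$ in place of $A_s$. Markov's inequality gives the first claim of Lemma~\ref{lem:bv} with $16$ in place of $8$, and we change \eqref{eqn:nstar} accordingly. The function $y\mapsto y^+$ is convex and increasing, and $|y|=2y^+-y$. So \eqref{eqn:mono} holds with the extra term $\ee_PG_{n_{k-1}}-\ee_PG_{n_k}\ge0$ on the right. The sum of these terms over $k>j$ is at most $e_{n_j}$, so the second claim holds with $144$ in place of $72$. Since $\sup_ke_{n_k}<\infty$, we again have $\ee S<\infty$, and unbiasedness follows as above.

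\subsection{Proof of Theorem~\ref{thm:char}}
Theorem~\ref{thm:main} shows that (i) implies (ii), and Remark~\ref{rem:scope}(a) shows that (ii) implies (iii). For the remaining implication we use the fact that a terminating algorithm rarely notices a late or unlikely change in its input. Arguments of this type appear in \citet{AGT92} and \citet{JT15}. The version below adds up the effects of infinitely many changes.

Say that $Q'$ is \emph{$s$-close} to $Q$ if the laws of the first $s$ observations of a run are within $s^{-3}$ in total variation. An observation includes the state when states are read. We write $\ee'$ and $\ee_j$ for expectations when the runs have law $Q'$ and $Q_j$.

\begin{lemma}
\label{lem:lsc}
Let an estimator be integrable under $Q$, and let $\varepsilon>0$. There is an integer $s=s(Q,\varepsilon)\ge1$ such that
\[
\ee'|T|\ge\ee|T|+|\ee'T-\ee\,T|-\varepsilon
\]
for every $Q'$ that is $s$-close to $Q$ and under which the estimator is integrable.
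\end{lemma}

\begin{proof}
Let $T_s=T\,\ind(C\le s,\,|T|\le s)$. Choose $s\ge8/\varepsilon$ with $\ee|T-T_s|\le\varepsilon/4$. The variable $T_s$ is bounded by $s$, and it is a function of $U$ and the first $s$ observations of the first $s$ runs. Passing from $Q$ to $Q'$ therefore changes the means of $T_s$ and $|T_s|$ by at most $2s\cdot s\cdot s^{-3}\le\varepsilon/4$. As $|T|=|T_s|+|T-T_s|$,
\[
\ee'|T|\ge\ee'|T_s|+|\ee'T-\ee'T_s|\ge\big(\ee|T|-\tfrac\varepsilon2\big)+\big(|\ee'T-\ee\,T|-\tfrac\varepsilon2\big).\qedhere
\]
\end{proof}

Suppose that an estimator is integrable under $Q_0,Q_1,\dots$, and put $s_j=s(Q_j,2^{-j})$. If each $Q_{j+1}$ is $s_j$-close to $Q_j$, then Lemma~\ref{lem:lsc} gives by induction that
\begin{equation}
\label{eqn:chain1}
\ee_j|T|\ge\sum_{i<j}|\ee_{i+1}T-\ee_iT|-2.
\end{equation}
Suppose further that the estimator is integrable under a law $Q_\infty$ that is $s_j$-close to $Q_j$ for every $j$. Then $\ee_\infty|T|\ge\ee_j|T|-1$ for every $j$, and so
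\begin{equation}
\label{eqn:chain2}
\sum_{j\ge0}|\ee_{j+1}T-\ee_jT|<\infty.
\end{equation}

Now assume (iii), and suppose that $h$ is not Lipschitz on any neighborhood of some $x\in D$. Choose $\rho>0$ so that the closed ball of radius $2\rho$ around $x$ lies in $D$. Following the argument of \citet{Jos81}, pick for each $i\ge1$ distinct points $v_i,v_i'$ within distance $\rho2^{-i-2}$ of $x$ such that $|h(v_i)-h(v_i')|\ge2^i|v_i-v_i'|$. Form a sequence $x_0,x_1,\dots$ that, for $i=1,2,\dots$ in turn, makes $\lceil2^{-i}/|v_i-v_i'|\rceil$ steps back and forth between $v_i$ and $v_i'$. Delete any immediate repetitions. The $i$-th block has length at most $2^{-i}+|v_i-v_i'|$, and the variation of $h$ along it is at least $1$. The steps between blocks are summable. Thus $x_j\to x$ and
\begin{equation}
\label{eqn:path}
\sum_{j\ge1}|x_j-x_{j-1}|<\infty,\qquad\sum_{j\ge1}|h(x_j)-h(x_{j-1})|=\infty.
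\end{equation}

We realize the $x_j$ as steady-state means. Put $W_0=1$ and, for $j\ge1$,
\[
u_j=\frac{|x_j-x_{j-1}|}{\rho}\in(0,\tfrac12],\qquad y_j=x_{j-1}+\frac{x_j-x_{j-1}}{u_j},\qquad W_j=\frac{W_{j-1}}{1-u_j}.
\]
Then $|y_j-x|\le2\rho$, and $W_\infty=\lim_jW_j$ is finite because $\sum_ju_j<\infty$. Moreover,
\begin{equation}
\label{eqn:W}
u_jW_j=W_j-W_{j-1},\qquad u_jW_jy_j=W_jx_j-W_{j-1}x_{j-1}.
\end{equation}

Consider a Markov chain that starts in a state $o$ with output $x_0$ and has disjoint loops attached to $o$. Loop $i$ consists of $t_i$ states, each with output $y_i$. They are visited in a fixed order, after which the chain returns to $o$. From $o$ the chain enters loop $i$ with probability $p_i=u_iW_i/t_i$, and it stays in $o$ with the remaining probability. Let $Q_j$ be the chain with loops $1,\dots,j$ only, and let $Q_\infty$ be the chain with all loops.

The lengths $t_i$ are chosen recursively. Once $t_1,\dots,t_j$ are fixed, so are $Q_j$ and $s_j$, and we take $t_{j+1}$ so large that
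\[
p_{j+1}\le2^{-j-1}\min_{i\le j}s_i^{-4}.
\]
In particular $\sum_ip_i\le1$, so the chains are well defined. Each of $Q_{j+1}$ and $Q_\infty$ can be coupled with $Q_j$ until a loop of index greater than $j$ is entered. This happens within $s_j$ steps with probability at most $s_j\sum_{i>j}p_i\le s_j^{-3}$. Hence both are $s_j$-close to $Q_j$.

By \eqref{eqn:W}, a cycle from $o$ to $o$ under $Q_j$ has mean length $W_j$ and mean total output $W_jx_j$. Under $Q_\infty$ these means are $W_\infty$ and $W_\infty x$. So all the chains are irreducible and positive recurrent, with bounded output in $D$ and with steady-state means $x_j$ and $x$ in $D$. By (iii), the estimator is integrable under all of them and $\ee_jT=h(x_j)$. Now \eqref{eqn:chain2} contradicts \eqref{eqn:path}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
Let $\Sigma_t=t(A_t-\mu)$ and $\Sigma_0=0$. By tightness, there is a constant $K_0$ such that $Q(|\Sigma_t|>K_0t^{1-\gamma})\le1/20$ for all $t\ge0$. An average at level $k$ differs from $\mu$ by $(\Sigma_{V+n_k}-\Sigma_V)/n_k$, where $V<n_k$ is independent of the run. With probability at least $9/10$, it is therefore within $3K_0n_k^{-\gamma}$ of $\mu$. Since $1/8>1/10$, the first and third conditions in \eqref{eqn:good} show that
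\[
|c_k-\mu|\le3dK_0n_k^{-\gamma}\qquad\text{whenever level $k$ is good.}
\]
When $n_k\ge n^*$ and this bound is at most $\rho$, Lemma~\ref{lem:good} yields
\[
\ee(H_k-\beta)^2\le(3dK_0L)^2n_k^{-2\gamma}+(2n_k)^2\cdot4d\,(2n_k)^{-4}.
\]
The remaining values of $n_k$ are bounded, and $|H_k|\le n_k$. So there is a constant $K_1$ with $\|H_k-\beta\|_2\le K_1n_k^{-\gamma}$ for all $n\ge1$ and $k\ge0$.

Note that $p<2$. Minkowski's inequality and the independence of $N$ give
\begin{align*}
\|\whbeta(n)-\beta\|_p&\le\|H_0-\beta\|_2+\sum_{k\ge1}r_k^{1/p-1}\|H_k-H_{k-1}\|_2\\
&\le K_1n^{-\gamma}\Big(1+2\sum_{k\ge1}(k+1)^3\,2^{k(1-1/p)}\,2^{-\gamma(k-1)}\Big).
\end{align*}
The series converges because $1-1/p<\gamma$. Finally, independent centered variables satisfy $\ee|\sum_iX_i|^p\le2\sum_i\ee|X_i|^p$ for $1\le p\le2$ \citep{vBE65}. Applying this to $R$ copies of $\whbeta(n)-\beta$, which are centered by Theorem~\ref{thm:main}, completes the proof. \qed

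\subsection{Proof of Theorem~\ref{thm:limits}}
In each part, suppose that an estimator with the stated property exists.

(i) Let $x_j=\frac32+(-1)^j/(j+2)$. Let $z^0$ be the constant sequence $x_0$, and put $t_0=0$. Given $z^j$, let $Q_j$ be the point mass at $z^j$ and choose $t_{j+1}>\max\{t_j,s_j\}$. Obtain $z^{j+1}$ from $z^j$ by replacing all values from time $t_{j+1}$ on by $x_{j+1}$. The pointwise limit $z^\infty$ is a sequence that converges to $3/2$. Both $z^{j+1}$ and $z^\infty$ agree with $z^j$ in the first $s_j$ places. So \eqref{eqn:chain2} gives $\sum_j|1/x_{j+1}-1/x_j|<\infty$, which is false.

(ii) Let each run have a hidden type $l\ge1$, chosen with probability $2^{-l}$. Each type follows its own deterministic, eventually constant, $\{1,2\}$-valued sequence. Every such simulation satisfies \eqref{eqn:S1}, with $P$ a mixture of the two constant sequences. Under $Q_0$ all sequences equal $1$. Obtain $Q_{j+1}$ from $Q_j$ by switching the sequence of one type to the other value from a time $t_{j+1}>\max\{t_j,s_j\}$ on. For $l=1,2,\dots$ in turn, switch type $l$ exactly $2^l$ times. Each type is switched finitely often, so the limit $Q_\infty$ is of the same form. A switch of type $l$ changes $\mu$ by $2^{-l}$, and hence changes $1/\mu$ by at least $2^{-l}/4$. This contradicts \eqref{eqn:chain2}.

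(iii) Suppose that at most $r$ runs are opened. Repeat the construction in (i) with $x_j=1$ for even $j$ and $x_j=2$ for odd $j$. Each $Q_j$ is ergodic, and $\ee_j|T|\to\infty$ by \eqref{eqn:chain1}. Choose even indices $j_l$ with $\ee_{j_l}|T|\ge l\,2^{lr}$, and let $Q=\sum_{l\ge1}2^{-l}Q_{j_l}$. Under $Q$ every run is eventually equal to $1$, so $Q$ is ergodic. With probability at least $2^{-lr}$, the first $r$ runs all equal $z^{j_l}$. Hence $\ee|T|\ge l$ for every $l$, which contradicts integrability.

(iv) Let $Q$ be the constant sequence $1$. Let $Q'$ equal $1$ in the first $s(Q,1/2)$ places and $2$ afterwards. Lemma~\ref{lem:lsc} gives $\ee'|T|\ge1$, whereas $\ee'T=1/2$. So $T$ takes negative values.

(v) This is an information inequality in the manner of \citet{Wol47}. Under $Q_0$, let $\pp(Z_t=2)=1/2$ for all $t$, and put $t_0=0$. Given $Q_j$, choose $t=t_{j+1}>t_j$ so large that
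\begin{equation}
\label{eqn:tchoice}
\ee_j[T^2\,\ind(C\le t)]\ge\ee_jT^2-1,\qquad192\,(\ee_jT^2+j+1)\,\ee_j(C-t)^+<1.
\end{equation}
This is possible because $\ee_jT^2$ and $\ee_jC$ are finite. Obtain $Q_{j+1}$ by raising the probability of the value $2$ by $\varepsilon=2^{-t-3}$ at all times from $t$ on. All these probabilities stay in $[1/2,5/8]$. Each $Q_j$, and also the limit $Q_\infty$, belongs to the class in (v).

Let $f$ and $g$ be densities, under $Q_j$ and $Q_{j+1}$, of the record formed by $U$ and the values read. At most $(C-t)^+$ of these values have a time index of $t$ or more. Each of them contributes a Kullback--Leibler divergence of at most $6\varepsilon^2$, and the others contribute none. The squared Hellinger distance is at most the divergence, so the chain rule gives
\[
\int(\sqrt f-\sqrt g)^2\le\int f\ln\frac fg\le6\varepsilon^2\,\ee_j(C-t)^+.
\]
By unbiasedness and the Cauchy--Schwarz inequality,
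\[
\frac{\varepsilon^2}{16}\le\Big(\int T\,(f-g)\Big)^2\le2\,(\ee_jT^2+\ee_{j+1}T^2)\cdot6\varepsilon^2\,\ee_j(C-t)^+.
\]
Comparison with \eqref{eqn:tchoice} shows that $\ee_{j+1}T^2>j+1$. The laws $Q_\infty$ and $Q_j$ agree on the first $t_{j+1}$ values. So \eqref{eqn:tchoice} gives $\ee_\infty T^2\ge\ee_jT^2-1\ge j-1$ for every $j$, and the variance under $Q_\infty$ is infinite. \qed

\subsection{Proof of Theorem~\ref{thm:impl}}
Since $Y_n$ is bounded, Theorem~\ref{thm:main} shows that $\wtbeta(n)$ is integrable, with mean $\ee Y_n+(\beta-\ee Y_n)=\beta$. Its expected cost is at most
\[
n+\varepsilon_n(422\,nM\lambda+nM)\le n(1+423/\lambda).
\]
Also $\pp(\wtbeta(n)\ne Y_n)\le\varepsilon_n\to0$. This proves (i).

For (ii), apply Theorem~\ref{thm:rate} with $\gamma=1/2$ and $R=1$. Together with the assumptions on $Y_n$, it gives
\[
\|\whbeta(nM)-\overline Y_n\|_p\le\|\whbeta(nM)-\beta\|_p+|\ee Y_n-\beta|+\sqrt{\frac{\var\,Y_n}{M}}
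=O\Big(\frac{\lambda}{\sqrt{nM}}+n^{-1/2-\eta}\Big).
\]
By \eqref{eqn:impl} and the independence of $\xi$,
\[
\sqrt n\,\|\wtbeta(n)-Y_n\|_p=\sqrt n\,(M\lambda^2)^{1-1/p}\,\|\whbeta(nM)-\overline Y_n\|_p
=O\big(\lambda^2M^{1/2-1/p}+\lambda M^{1/2}n^{-\eta}\big).
\]
Here $\lambda=O(\ln n)$, while $M$ grows faster than every power of $\ln n$ and more slowly than every positive power of $n$. As $p<2$, both terms tend to zero. \qed

\end{document}
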